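\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\bit}{\mathrm{bit}}

\title{\bf The Gibbard--Satterthwaite Theorem Fails\\ at Level 2 of the Cognitive Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Gibbard--Satterthwaite theorem concerns a voter who expects everybody else to be sincere. \citet{EGRS} introduced level-2 voters, who realise that other manipulators may act too and who compare votes by weak dominance. Call a rule level-2 strategyproof if sincere voting is never dominated for such a voter when he considers all optimal manipulations by others possible. For $m\ge3$ candidates and $n\ge4m(m+1)$ voters we construct a deterministic level-2 strategyproof rule that is anonymous, Pareto-efficient and majority-consistent. We then show that, for fixed $m$ and large $n$, every rule that respects a fixed supermajority of first places can be replaced by a publicly drawn level-2 strategyproof rule that, at each profile, returns the same winner with probability $1-O(1/n)$. This rate is optimal for Plurality. The impossibility does survive at level 2 for Condorcet-consistent rules (for odd $n\ge5$) and for rules that always elect a candidate of nearly maximal positional score (for large $n$).
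\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that five colleagues have to pick one of three dates for a meeting, and that they adopt a peculiar procedure. Each names a date. A date named by a majority is chosen, and if there is none, the date named \emph{least} often is chosen. This procedure is easy to manipulate: by deserting your favourite date, you can make it win. But should you desert it if a colleague may have had the same idea?

\begin{example}\label{ex:five}
Consider the profile in Table~\ref{tab:five}. Nobody has a majority, so $c$ wins. Voter 1 can make $a$ win by naming $c$, and so can voter 2. If voter 2 does so, however, then $a$ wins exactly when voter 1 keeps naming $a$. Hence no vote of voter 1 weakly dominates his sincere vote. The same reasoning applies to voters 2, 3 and 4. Voter 5 obtains his favourite when everybody is sincere, and loses her by naming another candidate.

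\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
voter 1&voter 2&voter 3&voter 4&voter 5\\
\midrule
$a$&$a$&$b$&$b$&$c$\\
$b$&$b$&$a$&$a$&$a$\\
$c$&$c$&$c$&$c$&$b$
\end{tabular}
\caption{Four manipulators who deter each other.}\label{tab:five}
\end{table}

Every profile without a majority winner has first-place counts $2,2,1$, and at the other profiles nobody can manipulate. Thus a voter who takes the other manipulators into account never finds sincere voting dominated.
\end{example}

By the theorem of \citet{Gib} and \citet{Sat}, every onto, non-dictatorial rule for three or more candidates can be manipulated by a voter who believes that he\footnote{Following \citet{EGRS}, voters are male and candidates are female.} alone is strategic. \citet{EGRS} place this voter at level 1 of a cognitive hierarchy \citep{CHC} whose level 0 consists of sincere voters. A level-2 voter knows everybody's preferences, but not who is at level 0 and who is at level 1. A vote that weakly dominates his sincere vote under this uncertainty is called an \emph{improving strategy}. Elkind et al.\ study how hard such strategies are to recognise under $k$-approval. Their model raises a more basic question: must a reasonable rule admit improving strategies at all?

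Example~\ref{ex:five} shows that they can be absent, but it might be an accident of small numbers, and its rule has little to recommend it. We show that the phenomenon is general. Call a rule \emph{level-2 strategyproof} if a level-2 voter who rules out none of the others' level-1 strategies never has an improving strategy. For $m\ge3$ candidates and $n\ge4m(m+1)$ voters there is such a rule that is anonymous, Pareto-efficient and majority-consistent (Section~\ref{sec:anon}).

Our main result is that level-2 strategyproof rules can be found next to the rules that one actually wants to use (Section~\ref{sec:approx}). Take any rule that elects a candidate whenever more than a fixed fraction $\alpha<1$ of the voters rank her first. Plurality, Borda, instant runoff and all Condorcet-consistent rules qualify. For fixed $m$ and large $n$ we construct a lottery over deterministic level-2 strategyproof rules that, at \emph{every} profile, agrees with the given rule with probability $1-O(1/n)$. The draw can be announced before the vote, so the voters are uncertain about nothing except each other's levels. For Plurality the rate $1/n$ is optimal. At the rate $O(\log n/n)$ we can also protect against level-2 voters who rule out level-1 strategies arbitrarily, provided that they leave each manipulator at least one.

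For the two classical families of rules, some error is unavoidable. No Condorcet-consistent rule is level-2 strategyproof when $n\ge5$ is odd (Section~\ref{sec:cond}). For large $n$, neither is any rule that always elects a candidate of nearly maximal score under a fixed scoring vector (Section~\ref{sec:score}). In particular, no choice of tie-breaking helps $k$-approval or Borda.

\subsection{Related work}
We use the model of \citet{EGRS}; Nash equilibria of closely related games are studied by \citet{GHRS}. Several earlier attempts to account for other voters' behaviour have led back to impossibility. \citet{Pat} and \citet{Bar} consider manipulators who fear counter-threats. \citet{SW} prove that every onto, non-dictatorial rule admits a safe strategic vote. In their setting only voters with identical preferences may join the manipulator, they must copy his vote, and the result is compared with the sincere outcome.

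Closest to our question is work on voters who reason about each other's incentives. \citet{VK} combine incomplete information with the possibility that other manipulators act. They give conditions for the non-manipulability of scoring rules and compare twelve rules computationally. \citet{Smaal} develops an epistemic model of higher-order reasoning in voting. In judgment aggregation, \citet{TE} show that a rule is immune at all levels of reasoning, at none, or only at every $k$-th level for some $k>1$. Their hierarchy differs from the one used here, in which every level allows for sincere voters. We are not aware of an earlier result showing that a general rule can be approximated by rules that are immune at level 2.

It is known that ignorance of the other votes or of the voting rule can remove dominating manipulations \citep{CWX,HP}. That ignorance is assumed from outside, whereas here the rule has to create the uncertainty itself. Changing the outcome with small probability is the idea of virtual implementation \citep{Mat,AS}, and \citet{BP} use randomisation to obtain approximate strategyproofness. In those works the random choice is not known when the agents act.

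We borrow two devices. Selecting a winner by a sum of residues is the modulo game of implementation theory \citep[see, e.g.,][]{Saijo}. Steering a syndrome by changing a single bit is a standard use of the codes of \citet{Ham}.

\paragraph{Paper outline.} Sections~\ref{sec:prelim} and~\ref{sec:model} contain the definitions. Sections~\ref{sec:anon} and~\ref{sec:approx} present the possibility results, and Sections~\ref{sec:cond} and~\ref{sec:score} the impossibility results. Section~\ref{sec:concl} discusses limitations and open problems.

\section{Preliminaries}\label{sec:prelim}
\subsection{Preferences and Voting Rules}
There are $n$ voters and a set $C$ of $m\ge3$ candidates. A \emph{vote} is an element of the set $\calL(C)$ of linear orders over $C$, and $\tp(v)$ is the first candidate in $v$. A \emph{profile} is a list $V=(v_1,\dots,v_n)$ of votes. We write $(V_{-i},u)$ for the profile in which $v_i$ is replaced by $u$. Voter $i$ is a \emph{supporter} of $\tp(v_i)$. A \emph{voting rule} $\calR$ maps each profile to a single candidate.

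A rule is \emph{anonymous} if it is invariant under permutations of the voters. It is \emph{Pareto-efficient} if it never elects a candidate to whom all voters prefer some one other candidate; this holds whenever the winner always has a supporter. It is \emph{tops-only} if it depends only on the voters' first choices, and \emph{monotone} if moving the winner up in a vote never makes her lose.

For $1/2\le\alpha<1$, a rule is \emph{$\alpha$-majoritarian} if it elects any candidate with more than $\alpha n$ supporters. A profile with no such candidate is \emph{open}; the value of $\alpha$ will be clear from the context. A $1/2$-majoritarian rule is \emph{majority-consistent}. A candidate $x$ \emph{beats} $y$ if more than half of the voters prefer $x$ to $y$, and $x$ is the \emph{Condorcet winner} if she beats all others. A \emph{Condorcet-consistent} rule elects the Condorcet winner whenever there is one.

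\subsection{Strategic Voting}
A vote $u$ is \emph{manipulative} for voter $j$ at $V$ if $j$ prefers $\calR(V_{-j},u)$ to $\calR(V)$. A voter who has such a vote is a \emph{GS-manipulator}. His \emph{level-1 strategies} are the votes that yield his most preferred candidate in $\{\calR(V_{-j},u)\mid u\in\calL(C)\}$. We denote the set of these votes by $B_j(V)$, and put $B_j(V)=\emptyset$ if $j$ is not a GS-manipulator. The Gibbard--Satterthwaite theorem says that every onto, non-dictatorial rule has a GS-manipulator at some profile.

\section{The Model}\label{sec:model}
\subsection{Gibbard--Satterthwaite Games}
We recall the model of \citet{EGRS}. Level-0 voters are sincere. A level-1 voter uses a level-1 strategy if he is a GS-manipulator, and is sincere otherwise. The beliefs of a level-2 voter $i$ at a sincere profile $V$ are described by a \emph{GS-game}, that is, by sets
\[
\{v_j\}\subseteq A_j\subseteq\{v_j\}\cup B_j(V),\qquad j\ne i.
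\]
We call the game \emph{full} if $A_j=\{v_j\}\cup B_j(V)$ for all $j\ne i$, and \emph{proper} if $A_j\ne\{v_j\}$ for every GS-manipulator $j\ne i$. A \emph{scenario} is a profile whose $i$-th vote is $v_i$ and whose $j$-th vote lies in $A_j$ for each $j\ne i$.

A vote $u$ is an \emph{improving strategy} if $i$ likes $\calR(W_{-i},u)$ at least as much as $\calR(W)$ in every scenario $W$, and strictly more in some scenario. Sincere voting is a \emph{level-2 strategy} exactly when there is no improving strategy.

\subsection{Level-2 Strategyproofness}
\begin{definition}
A rule is \emph{level-2 strategyproof} if at no profile does a voter have an improving strategy in his full GS-game. It is \emph{robustly level-2 strategyproof} if the same holds for all proper GS-games.
\end{definition}

Some restriction on the games is needed: a voter who disregards all other manipulators is at level 1, and the Gibbard--Satterthwaite theorem applies to him. Note also that the definition covers voters who are not GS-manipulators, so it excludes dominating countermanipulations as well.

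\begin{remark}
Extend the hierarchy as follows. A voter at level $\ell\ge2$ considers possible every vote that another voter might cast at a lower level, and is sincere unless this is weakly dominated. Under a level-2 strategyproof rule level 2 contributes no new votes, so level 3 faces the same game, and so on. With this convention, voters at all levels $\ell\ge2$ are sincere.
\end{remark}

We say that a scenario $W$ \emph{deters} a vote $u$ of voter $i$ if
\[
\calR(W)=\tp(v_i)\ne\calR(W_{-i},u).
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] A vote that is deterred by some scenario is not improving.
\item[(ii)] At a profile without GS-manipulators nobody has an improving strategy. Under an $\alpha$-majoritarian rule this applies to every profile that is not open.
\item[(iii)] If a profile has exactly one GS-manipulator, his manipulative votes are improving in every GS-game.
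\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate. In (ii) and (iii) the sincere profile is the only scenario. If $x$ has more than $\alpha n$ supporters, then they obtain their favourite and no other voter can change the outcome, so there are no GS-manipulators.
\end{proof}

\section{An Anonymous Rule}\label{sec:anon}
In this section we take $\alpha=1/2$. At open profiles the winner will be determined by a checksum of the votes. A dissatisfied voter can adjust the checksum in his favour, but so can many others, and together they can produce any value.

\begin{theorem}\label{thm:anon}
For all $m\ge3$ and $n\ge4m(m+1)$ there is a level-2 strategyproof rule that is anonymous, Pareto-efficient, majority-consistent and computable in polynomial time.
\end{theorem}
\begin{proof}
Identify $C$ with $\Z_m$. At a profile that is not open we elect the majority winner. By Lemma~\ref{lem:basic}(ii), it remains to define and analyse the rule at open profiles.

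\medskip\noindent{\bf Case 1: $m\ge4$.}
Choose a prime $p$ with $m(m+1)\le p\le2m(m+1)$. We will use the following fact twice:
\begin{equation}\label{eq:shift}
\text{if $\emptyset\ne H\subsetneq\Z_p$ and $d\ne0$, then $h+d\notin H$ for some $h\in H$.}
\end{equation}
For a vote $v$ with $\tp(v)=x\in\{0,\dots,m-1\}$, let $\varphi(v)=x(m+1)+e$, where $e\in\{0,\dots,m\}$ is the lexicographic index of $v$ among the votes with top $x$, reduced modulo $m+1$. The residue $\varphi(v)\in\Z_p$ determines $\tp(v)$. Since $(m-1)!\ge m+1$, the votes with a given top take $m+1$ consecutive values.

As $p\ge m^2$, we can write $p$ as a sum of terms equal to $m$ or $m+1$. Concatenating the corresponding words $0,1,\dots,m-1$ and $0,1,\dots,m-1,m-1$ gives a colouring $\chi:\Z_p\to C$ in which any $m+1$ cyclically consecutive residues include all colours. At an open profile $V$, let $h(V)=\sum_j\varphi(v_j)\in\Z_p$, and elect the first candidate in the cyclic list $\chi(h(V)),\chi(h(V))+1,\dots$ who has a supporter. Only level-2 strategyproofness needs proof.

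Fix an open profile $V$ and a voter $i$, and let $t=\tp(v_i)$. At least $n/2\ge p$ voters do not support the winner. Each such voter $j$ has a vote with the same top that moves the checksum to a residue of colour $\tp(v_j)$. This vote elects his favourite, so it is a level-1 strategy, and it changes the checksum by a nonzero amount. By~\eqref{eq:shift}, the subset sums of $p-1$ nonzero residues cover $\Z_p$. Hence every checksum occurs in some scenario for $i$ with the same first choices as $V$.

Consider a vote $u$ of voter $i$, and let $d=\varphi(u)-\varphi(v_i)$. If $d=0$, then $u$ and $v_i$ always give the same outcome. Otherwise, let $H$ be the set of checksums at which $t$ wins, given the first choices in $V$. Both $t$ and some other candidate have supporters, so $\emptyset\ne H\ne\Z_p$. Take $h\in H$ with $h+d\notin H$, and a scenario $W$ as above with checksum $h$. Then $t$ wins at $W$. If $(W_{-i},u)$ is not open, its winner is $\tp(u)\ne t$. If it is open and $t$ has no supporter, then $t$ loses. In the remaining case every candidate who had a supporter still has one, so the search from $\chi(h+d)$ still stops before it reaches $t$. Thus $W$ deters $u$.

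\medskip\noindent{\bf Case 2: $m=3$.}
Let $k=\lfloor n/2\rfloor\ge24$ and $h(V)=\sum_j\tp(v_j)\in\Z_3$. Call an open profile \emph{exceptional} if both candidates other than $h(V)$ have exactly $k$ supporters. At an exceptional profile we choose between these two by pairwise majority, with a fixed tie-breaking order. At any other open profile we elect $h(V)$. The winner always has a supporter, because an open profile at which $h(V)$ has none is exceptional. A change of vote that preserves the first choice never benefits the voter, so we only consider changes of the first choice. We use the fact that the three candidates sum to $0$.

Suppose that $V$ is exceptional, with winner $x$, with $h(V)=z$, and with third candidate $y$. A supporter of $y$ who moves to $x$ gives her a majority. If he moves to $z$, the new profile is open and not exceptional, and has checksum $2z-y=x$. If $z$ has a supporter, then he decides the pairwise contest, so he prefers $x$ to $y$, and by moving he can only elect $x$ or $y$. So there are no GS-manipulators, and Lemma~\ref{lem:basic}(ii) applies.

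Now let $V$ be open and not exceptional, with winner $w$. Name the other candidates $x$ and $y$ so that $x$ has at least as many supporters as $y$. Then $x$ has at least $n/4$ supporters and $y$ has at most $k-1$. Let $V^1$ and $V^2$ be obtained by letting one or two supporters of $x$, other than the level-2 voter $i$, move to $y$. Then $h(V^1)=x$ and $h(V^2)=y$. The profile $V^1$ is open, and it is not exceptional since $x$ has more than one supporter. So $x$ wins there. Thus moving to $y$ is a level-1 strategy for supporters of $x$, and $V^1,V^2$ are scenarios. At $V^2$ the winner is $y$: either she has a majority, or $V^2$ is open and not exceptional, since $x$ has fewer than $k$ supporters.

Let $t=\tp(v_i)$, and let $W$ be the profile among $V,V^1,V^2$ at which $t$ wins, so that $h(W)=t$. If $i$ moves to $t'\ne t$, the checksum becomes $t'$. If $W$ is open, then $t$ is left with fewer than $k$ supporters, so the new profile is not exceptional, and $t'$ wins by majority or by checksum. If $W$ is not open, then $W=V^2$, and at $V$ candidate $y$ had $k-1$ supporters and $w$ had at most $3$. After the move of $i$, candidate $y$ has $k$ supporters and the others have fewer, so again $t'$ wins. Thus $W$ deters the move.
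\end{proof}

\section{Approximating a Given Rule}\label{sec:approx}
The rule of Theorem~\ref{thm:anon} pays little attention to preferences when nobody has a majority. We now show that it suffices to consult a checksum at very few profiles, and to use a given rule $\calF$ everywhere else. A \emph{lottery} is a probability distribution over voting rules. Its \emph{error} with respect to $\calF$ is
\[
\max_V\ \Pr[\calR(V)\ne\calF(V)],
\]
where $\calR$ is drawn from the lottery.

\subsection{The Main Construction}
The idea is to offer, at every open profile, a bounded number of dissatisfied voters a way to elect their favourite by swapping their two least preferred candidates. A level-2 voter cannot tell how many of them will accept, and for each insincere vote some number of acceptances makes that vote harmful. We need a family of colourings to arrange this.

\begin{lemma}\label{lem:colour}
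Let $p$ be a prime with $8m^4<p\le16m^4$. There are maps $\chi_\sigma:\Z_p\to C$, indexed by $\sigma\in\Z_m^{m-2}$, with the following properties.
\begin{enumerate}
\item[(a)] For all $\sigma$, $h\in\Z_p$ and $x\in C$ there is $\mu\ne0$ with $\chi_\sigma(h+\mu)=\chi_\sigma(h-\mu)=x$.
\item[(b)] Let $t,y\in C$ and $\lambda,d\in\Z_p$ with $\lambda\ne0$. Suppose that either $\sigma\ne\sigma'$, or $\lambda=1$ and $d\ne0$. Then there is $h\in\Z_p$ with $\chi_\sigma(h)=t$ and $\chi_{\sigma'}(\lambda h+d)=y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all values $\chi_\sigma(h)$ independently and uniformly. Each requirement can be met by any of $(p-1)/2$ pairwise disjoint pairs of entries. In (a), take $\mu=1,\dots,(p-1)/2$. In (b), take any distinct values of $h$ if $\sigma\ne\sigma'$, and $h=0,2d,\dots,(p-3)d$ otherwise. Each pair succeeds with probability $m^{-2}$, so a requirement fails with probability at most $e^{-4m^2}$. There are at most $m^{2m}p^2$ requirements, and $\ln(m^{2m}p^2)\le(2m+8)\ln m+6<4m^2$.
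\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For all $m\ge3$ and $\alpha\in[1/2,1)$ there is a number $c$, bounded by a polynomial in $m$ and $1/(1-\alpha)$, such that the following holds. For every $n\ge c$ and every $\alpha$-majoritarian rule $\calF$ there is a lottery over level-2 strategyproof rules with error at most $c/n$. All rules in the lottery are $\alpha$-majoritarian, and they are Pareto-efficient if $\calF$ is.
\end{theorem}
\begin{proof}
Identify $C$ with $\Z_m$, and fix $p$ and $(\chi_\sigma)$ as in Lemma~\ref{lem:colour}. Put
\[
\delta=\frac{1-\alpha}{m},\qquad K=2p^2,\qquad M=(p-1)K,\qquad c=\frac{6m^2M^4}{\delta^2}.
\]
Let $r$ be the largest integer with $M2^r\le\delta n$. Then $r\ge1$ and $2^{-r}<2M/(\delta n)$. A candidate is \emph{major} at a profile if she has at least $\delta n$ supporters. Since $\alpha n+(m-1)\delta n<n$, every open profile has at least two major candidates.

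\medskip\noindent{\bf The rule.}
For a vote $v$, let $v^*$ be obtained by swapping its last two candidates. Let $\bit(v)$ be $1$ if these two candidates appear in increasing order and $0$ otherwise. The \emph{head} of $v$ is the list of its first $m-2$ candidates, viewed as an element of $\Z_m^{m-2}$. Thus $v$ and $v^*$ have the same head and the same top, their bits differ, and no other vote has this head. Let $\sigma(V)$ be the sum of the heads of all votes in $V$.

For each major candidate $x$, take her first $M2^r$ supporters in the order of their indices and cut them into $M$ consecutive \emph{blocks} of size $2^r$. Label the members of each block, in order, by the elements of $\Z_2^r$. Assign nonzero \emph{weights} in $\Z_p$ to the blocks of $x$ in a fixed way, using each weight $K$ times. A voter inherits the weight of his block, and voters outside all blocks have weight $1$. Blocks, labels and weights depend only on the first choices. Define
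\[
h(V)=\sum_j \mathrm{weight}(j)\cdot\bit(v_j)\in\Z_p.
\]
The \emph{syndrome} of a block is the sum of the labels of its members whose bit is $1$.

The lottery draws $\omega_1,\dots,\omega_M\in\Z_2^r$ independently and uniformly. The $b$-th block of a candidate is \emph{lit} if its syndrome is $\omega_b$. An open profile is a \emph{hub} if some candidate has at least two lit blocks. An open profile is \emph{active} if it has a lit block or differs from a hub in exactly one vote. Set
\[
\calR(V)=\begin{cases}
\chi_{\sigma(V)}(h(V))&\text{if $V$ is active and this candidate has a supporter,}\\
\calF(V)&\text{otherwise.}
\end{cases}
\]
The last sentence of the theorem is clear from this definition.

\medskip\noindent{\bf The error.}
Fix $V$. It has a lit block with probability at most $mM2^{-r}$. Any given profile is a hub with probability at most $m\binom M2 4^{-r}$. Whether $(V_{-j},u)$ is a hub depends on $u$ only through $\tp(u)$ and $\bit(u)$, so there are at most $2mn$ such events. Hence $V$ is active with probability at most
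\[
mM2^{-r}+m^2nM^24^{-r}\le\frac{2mM^2}{\delta n}+\frac{4m^2M^4}{\delta^2n}\le\frac cn.
\]

\medskip\noindent{\bf The manipulators.}
From now on, fix any values of $\omega_1,\dots,\omega_M$. By Lemma~\ref{lem:basic}(ii) it suffices to consider an open profile $V$. Choose a major candidate $x\ne\calR(V)$. By Lemma~\ref{lem:colour}(a) there is $\mu\ne0$ with $\chi_{\sigma(V)}(h(V)\pm\mu)=x$. Consider the $K$ blocks of $x$ with weight $\mu$. If the $b$-th block is one of them, it has exactly one member whose label is the sum of its syndrome and $\omega_b$. Call this member a \emph{key voter}.

Suppose that a key voter $j$ submits $v_j^*$. The first choices and $\sigma$ are unchanged, his block is now lit, and $h$ changes by $\pm\mu$. So his favourite $x$ wins, and $v_j^*$ is a level-1 strategy.

\medskip\noindent{\bf Deterrence.}
Fix a voter $i$ and a vote $u\ne v_i$. Let $t=\tp(v_i)$ and $U=(V_{-i},u)$, and choose a candidate $y\ne t$ who is major at $V$. For a set $I$ of key voters with $i\notin I$, let $V^I$ and $U^I$ be obtained from $V$ and $U$ by replacing $v_j$ with $v_j^*$ for all $j\in I$. Then $V^I$ is a scenario for $i$, and it is a hub if $|I|\ge2$.

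The weights at $U$ may differ from those at $V$, but they are nonzero. So the swap of a key voter $j\ne i$ adds some $a_j\in\{\mu,-\mu\}$ to $h(V)$ and some $a'_j\ne0$ to $h(U)$, and the effects of different swaps add up. There are $2(p-1)$ possible pairs $(a_j,a'_j)$, and $K-1>2(p-1)(p+1)$. Thus at least $p+1$ key voters other than $i$ have the same pair $(a,a')$. If $I$ consists of $s$ of them, then
\[
h(V^I)=h(V)+sa,\qquad h(U^I)=h(U)+sa'=\lambda h(V^I)+d,
\]
where $\lambda=a'/a\ne0$ and $d=h(U)-\lambda h(V)$. As $s$ runs from $2$ to $p+1$, the value $h(V^I)$ runs through $\Z_p$.

If $u\ne v_i^*$, then $u$ and $v_i$ have different heads, so $\sigma(U)\ne\sigma(V)$. If $u=v_i^*$, then the weights at $U$ and $V$ coincide, so $\lambda=1$ and $d=\pm\mathrm{weight}(i)\ne0$. In either case Lemma~\ref{lem:colour}(b) gives a set $I$ with $|I|\ge2$ such that
\[
\chi_{\sigma(V)}(h(V^I))=t,\qquad \chi_{\sigma(U)}(h(U^I))=y.
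\]
The profile $V^I$ is active and $i$ supports $t$, so $\calR(V^I)=t$. If $U^I$ is open, then it is active, as it differs from the hub $V^I$ in one vote; since $y$ has a supporter, $\calR(U^I)=y$. If $U^I$ is not open, then $\calR(U^I)=\tp(u)\ne t$. In both cases $V^I$ deters $u$.
\end{proof}

The only level-1 strategies used in this proof are swaps of the last two candidates. The guarantee therefore also holds for a level-2 voter who expects others to manipulate by as few swaps of adjacent candidates as possible. Moreover, the construction creates few manipulators. Whether a voter is a GS-manipulator at $V$ depends on the outcomes at $m!$ profiles, so the expected number of voters whose status differs between $\calF$ and $\calR$ is at most $c\cdot m!$, independently of $n$.

For an average-case guarantee we need neither a lottery nor any assumption on $\calF$.

\begin{corollary}\label{cor:dense}
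Fix $m\ge3$. For all sufficiently large $n$, every voting rule agrees with some level-2 strategyproof rule on a $1-O(1/n)$ fraction of all profiles.
\end{corollary}
\begin{proof}
Make the rule majority-consistent by changing it at profiles with a majority winner. As $m\ge3$, these form an exponentially small fraction of all profiles. Apply Theorem~\ref{thm:main}, and take a rule in the lottery with the fewest disagreements.
\end{proof}

At level 1, a rule that is far from all strategyproof rules is manipulable at an inverse polynomial fraction of profiles \citep{MR}. Applied to such a rule, Corollary~\ref{cor:dense} gives one that is still far from all strategyproof rules and has no improving strategy at any profile.

\subsection{A Matching Lower Bound}
The next result applies, in particular, to Plurality with a fixed tie-breaking order and $n\ge3$. It shows that in Theorem~\ref{thm:main} we can neither improve the dependence on $n$ nor require the drawn rules to be anonymous.

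\begin{proposition}\label{prop:lower}
Let $\calF$ be onto, non-dictatorial, tops-only and monotone. Every lottery over level-2 strategyproof rules has error at least $1/(n\cdot m!)$ with respect to $\calF$. If $\calF$ and all rules in the lottery are anonymous, the error is at least $1/(m!)^2$.
\end{proposition}
\begin{proof}
By the Gibbard--Satterthwaite theorem, some voter $i$ can manipulate $\calF$ at some profile, with winner $w$ say. In the vote of every other voter who does not support $w$, move $w$ to the second position, and call the result $V$. As $\calF$ is tops-only, $w$ still wins and $i$ is still a GS-manipulator. Any other manipulator would have to elect his own favourite $x\ne w$. But then $x$ would still win after he moved her to the top of his manipulative vote, and so $\calF(V)=x$, a contradiction.

Thus $i$ is the only GS-manipulator at $V$. By Lemma~\ref{lem:basic}(iii), every level-2 strategyproof rule disagrees with $\calF$ at a profile that differs from $V$ in at most one vote. There are at most $n\cdot m!$ such profiles, and at most $(m!)^2$ up to permutations of the voters.
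\end{proof}

\subsection{Arbitrary Proper Games}
\citet{EGRS} allow a level-2 voter to rule out some of the others' level-1 strategies, and he might rule out the very swaps on which Theorem~\ref{thm:main} relies. At the cost of a logarithmic factor we can handle all proper games at once.

We use the Lov\'asz Local Lemma in the following form \citep[see][]{HSS}. Consider finitely many \emph{bad} events determined by independent random variables. For any event $A$, let $\Gamma(A)$ be the set of bad events that share a variable with $A$. Suppose that there are numbers $z_E\in(0,1)$ with $\Pr[E]\le z_E\prod_{E'\in\Gamma(E)}(1-z_{E'})$ for every bad event $E$. Then with positive probability no bad event occurs. Conditional on this, any event $A$ has probability at most $\Pr[A]\prod_{E\in\Gamma(A)}(1-z_E)^{-1}$.

\begin{theorem}\label{thm:robust}
Fix $m\ge3$ and $\alpha\in[1/2,1)$. For all sufficiently large $n$ and every $\alpha$-majoritarian rule $\calF$ there is a lottery over robustly level-2 strategyproof rules with error $O(\log n/n)$.
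\end{theorem}
\begin{proof}
Let $\beta=(1+\alpha)/2$ and $\delta=(1-\beta)/m$. In this proof `open' refers to the threshold $\beta n$ and `major' to the threshold $\delta n$. Put $K=\lceil8\log_2n\rceil$ and $q=16K/(\delta n)$. Independently for each profile, \emph{mark} it with each candidate with probability $q$, and leave it unmarked with the remaining probability $1-mq$. Let $\calR(V)=x$ if $V$ is open and marked with $x$, and $x$ has a supporter. Otherwise let $\calR(V)=\calF(V)$. This rule is $\beta$-majoritarian.

Call voter $j$ \emph{good} at $V$ if $(V_{-j},v_j^*)$ is marked with $\tp(v_j)$ and $(V_{-j},u)$ is unmarked for all $u\notin\{v_j,v_j^*\}$. For fixed $V$ these events are independent, and each has probability at least $q/2$ when $n$ is large. There are two types of bad events.
\begin{description}
\item[Type 1] Given $V$ and a major candidate $x$: at most $K$ supporters of $x$ are good. The expected number of good supporters is at least $8K$, so by the Chernoff bound this has probability at most $e^{-K}\le n^{-8}$.
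\item[Type 2] Given $V$, a set $J$ of $K$ voters, votes $u_j\ne v_j$ for $j\in J$, a voter $i\notin J$, a vote $u\ne v_i$ and candidates $t,y$: there is no $I\subseteq J$ such that $V^I$ is marked with $t$ and $(V^I_{-i},u)$ is marked with $y$. Here $V^I$ is obtained by letting each $j\in I$ vote $u_j$. This has probability $(1-q^2)^{2^K}\le\exp(-n^6)$.
\end{description}
Set $z_E=n^{-4}$ for type 1 and $z_E=e^{-n}$ for type 2. The mark of a profile affects $O(n)$ events of type 1 and $n^{O(K)}$ events of type 2, so the sum of their values $z_E$ is $O(n^{-3})$. An event of type 1 depends on $O(n)$ marks, and an event of type 2 on $2^{K+1}\le4n^8$ marks. The product in the Local Lemma is therefore $1-O(n^{-2})$ for type 1 and at least $\exp(-O(n^5))$ for type 2, and its hypothesis holds for large $n$. Our lottery is the distribution of $\calR$ conditional on the absence of bad events. Under it each profile is marked with probability at most $2mq=O(\log n/n)$.

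Fix such a rule, an open profile $V$, a voter $i$, a proper GS-game for $i$, and a vote $u\ne v_i$. Choose a major candidate $x\ne\calR(V)$ and a set $J$ of $K$ good supporters of $x$ with $i\notin J$. Each $j\in J$ can elect $x$ by voting $v_j^*$. As the game is proper, $A_j$ contains a vote $u_j$ with $\calR(V_{-j},u_j)=x$.

We claim that all scenarios $V^I$ with $I\subseteq J$ are open. Otherwise some candidate $x'$ has more than $\beta n-K>\alpha n$ supporters at $V$, and $\tp(u_j)=x'\ne x$ for some $j\in J$. Then $\calF(V_{-j},u_j)=x'$, so the profile $(V_{-j},u_j)$ must be marked. This is impossible because $j$ is good.

Let $t=\tp(v_i)$, and let $y\ne t$ be major at $V$. As no event of type 2 occurs, some $V^I$ is marked with $t$ while $(V^I_{-i},u)$ is marked with $y$. Then $t$ wins at $V^I$. If $(V^I_{-i},u)$ is open, its winner is $y$, who has at least $\delta n-K>0$ supporters. If not, its winner is $\tp(u)\ne t$. So $V^I$ deters $u$.
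\end{proof}

\section{Condorcet-Consistent Rules}\label{sec:cond}
By Theorem~\ref{thm:main}, in large electorates a lottery over level-2 strategyproof rules can elect each Condorcet winner with probability $1-O(1/n)$. We now show that, for odd $n$, probability $1$ is out of reach, whichever GS-game describes the voter's beliefs.

\begin{theorem}\label{thm:cond}
Let $m\ge3$, and let $n\ge5$ be odd. For every Condorcet-consistent rule there is a profile at which some voter has a manipulative vote that is improving in every GS-game.
\end{theorem}
\begin{proof}
Let $n=2k+1$, and suppose that $\calR$ is a counterexample. By Lemma~\ref{lem:basic}(iii), no profile has exactly one GS-manipulator.

Fix candidates $a,b,c$, and let $D$ be the set of all others. The \emph{type} of a vote is its restriction to $\{a,b,c\}$. A vote is \emph{plain} if it ranks $a,b,c$ above all of $D$. If at most $k$ votes are not plain, then each of $a,b,c$ beats all of $D$, so there is a Condorcet winner in $\{a,b,c\}$ unless these three form a cycle. All sincere profiles below have at most $k-1$ votes that are not plain, so this remains true after any single deviation. Split the voters into voter 1 and two sets $S$ and $T$ of size $k$.

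\medskip\noindent{\bf Claim 1.} \emph{Suppose that at $P$ voter 1 has a plain vote of type $abc$, all voters in $S$ prefer $b$ to $c$, all voters in $T$ have plain votes with $c$ first, and at most $k-1$ votes are not plain. If $a$ beats $b$ and $c$ beats $a$, then $\calR(P)\in\{b,c\}$.}

Suppose that $x=\calR(P)\notin\{b,c\}$. We change the vote of one voter $j\notin T$. If $x=a$, let $j=1$, and give him a plain vote of type $acb$. If $x\in D$, let $j$ be a voter whose vote is not plain, or voter 1 if there is none, and give him a vote that begins $xcab$. Since $k\ge2$, the new profile $Q$ has at most $k-1$ votes that are not plain. At $Q$ it is still true that $a$ beats $b$ and $c$ beats $a$, and now $T\cup\{j\}$ makes $c$ beat $b$. So $c$ wins, and $j$ can manipulate by restoring $P$.

The voters in $T$ obtain their favourite at $Q$. If a voter outside $T\cup\{j\}$ deviates, $c$ still beats $b$. To dislodge $c$ he must make $a$ beat $c$, so he must prefer $c$ to $a$, and hence his sincere type is $bca$. But then $a$ still beats $b$ after his deviation, so $a$ wins, which is worse for him. Thus $j$ is the only GS-manipulator at $Q$, a contradiction.

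\medskip\noindent{\bf Claim 2.} \emph{Suppose that at $P$ voter 1 has a plain vote of type $abc$, all voters in $T$ have plain votes of type $cab$, and all votes in $S$ have type $bac$ or $bca$. If some vote in $S$ is plain and has type $bca$, then $\calR(P)=b$.}

By Claim 1, the only other possibility is $\calR(P)=c$. In this case give one voter $j\in T$ a plain vote of type $cba$, and call the result $Q$. Then $b$ is the Condorcet winner at $Q$, and $j$ can manipulate by restoring $P$. We check that nobody else can manipulate.

Another voter in $T$ already ranks $b$ below $a$ and $c$, so he cannot dislodge $b$. If voter 1 deviates, both $b$ and $c$ still beat $a$, so one of them wins and he does not gain. A voter in $S$ with a plain vote obtains his favourite. Finally, consider a voter $l\in S$ whose vote is not plain. He can gain only by electing a candidate in $D$, which requires a cycle on $a,b,c$. The other voters are evenly split between $a$ and $b$, and between $b$ and $c$, so his new vote must have type $abc$ or $cba$. Type $cba$ makes $c$ the Condorcet winner. If type $abc$ creates a cycle, then Claim 1 applies, because the number of votes that are not plain has not increased; so the winner is $b$ or $c$. Thus $j$ is the only GS-manipulator at $Q$, a contradiction.

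\medskip
Now let $V$ consist of plain votes, of type $abc$ for voter 1, type $bac$ in $S$ and type $cab$ in $T$. The Condorcet winner is $a$, the favourite of voter 1. If a voter in $T$ deviates, both $a$ and $b$ still beat $c$, so one of them wins and he does not gain. By Claim 2, each voter in $S$ can elect his favourite $b$. Since $a$ beats $b$ however he votes, each of his level-1 strategies must create a cycle, in which $b$ beats $c$ and $c$ beats $a$. He decides both of these contests, so all his level-1 strategies have type $bca$.

Let $i\in S$, and let $u$ be a plain vote of type $bca$. By Claim 2, voting $u$ elects $b$ in every scenario of every GS-game for $i$, whereas sincere voting elects $a$ in the scenario $V$. So $u$ is manipulative and is improving in every GS-game, contrary to the choice of $\calR$.
\end{proof}

\section{Scoring Rules}\label{sec:score}
A \emph{scoring vector} is a list $1=s_1\ge s_2\ge\dots\ge s_m=0$. A candidate receives $s_r$ points from each vote that ranks her in position $r$, and her \emph{score} is her total. Up to normalisation, this includes $k$-approval and Borda. A rule is \emph{$\varepsilon$-faithful} to the vector if the winner's score is always within $\varepsilon n$ of the highest score.

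The rules of Section~\ref{sec:approx} occasionally overturn a clear result. One might hope to intervene only between candidates who are nearly tied. The next theorem shows that this is impossible. The improving strategy that it finds is a countermanipulation: its user cannot gain when everybody else is sincere.

\begin{theorem}\label{thm:score}
For every scoring vector with $m\ge3$ there is $\varepsilon>0$ such that, for all sufficiently large $n$, every $\varepsilon$-faithful rule has a profile at which some voter has a vote that is improving in every proper GS-game.
\end{theorem}
\begin{proof}
Fix two candidates $x$ and $w$. The \emph{lead} of a vote is the number of points it gives to $x$ minus the number it gives to $w$. A vote is \emph{extreme} if its lead is $1$. Choose $\gamma\in(0,1]$ such that all other votes have lead at most $1-\gamma$. The votes $xw\dots$ and $\dots xw$ have leads $1-s_2$ and $s_{m-1}$, which cannot both equal $1$. So there is a non-extreme vote $v^\circ$ that ranks $x$ above $w$. Write its lead as $1-\gamma'$, where $\gamma\le\gamma'\le1$. Let $u^\circ$ be $v^\circ$ with $x$ and $w$ exchanged, and let $u^+$ be a vote with $w$ first and $x$ last.

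Let $\bar s$ be the average of $s_3,\dots,s_m$, and put
\[
\rho=1-s_2(1-s_2)-\bar s=(1-s_2)^2+(s_2-\bar s),\qquad \eta=\frac{\rho}{48},\qquad\varepsilon=\frac{\gamma^2\eta}{4}.
\]
We have $0<\rho\le1$, since $\bar s\le s_2$ and $\bar s<1$. Let $n$ be large, and let $\calR$ be $\varepsilon$-faithful.

\medskip\noindent{\bf A two-candidate race.}
Split the voters into sets $X$, $Y$ and $Z$, where $|Z|=2L$ and $L=\lfloor\eta n\rfloor$. The voters in $Y$ rank $w$ first and $x$ second, followed by cyclic shifts of a fixed order of the other candidates, with all shifts used as evenly as possible. At \emph{stage} $\ell\in\{0,\dots,2L\}$ the first $\ell$ voters in $Z$ vote $u^+$ and the rest vote $u^\circ$. If all votes in $X$ are extreme, the total lead at stage $\ell$ is
\[
\Delta_\ell=|X|-(1-s_2)|Y|-2L(1-\gamma')-\gamma'\ell.
\]
The quantity $\Delta_L$ is negative when $X=\emptyset$ and positive when $Y=\emptyset$, and moving a voter from $Y$ to $X$ raises it by at most $2$. We can therefore choose the split so that $|\Delta_L|\le2$. Then
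\[
\Delta_0\ge\gamma L-2,\qquad\Delta_{2L}\le2-\gamma L,\qquad\gamma L-2\le|X|\le(1-s_2)|Y|+2L+2,
\]
and in particular $|Y|\ge n/3$.

If all votes in $X$ are extreme, then, however $Z$ votes, $w$ has at least $|Y|$ points, and each candidate outside $\{x,w\}$ has at most
\[
s_2|X|+\bar s|Y|+m+2L\le(1-\rho)|Y|+4L+m+2\le|Y|-\rho n/5.
\]
Changing one vote reduces this gap by at most $2$, and $\varepsilon<\rho/10$. Hence:
\begin{itemize}
\item[$(*)$] if at most $\rho n/20$ voters are either in $X$ with a non-extreme vote or in $Y$ with a changed vote, then $\calR$ elects $x$ or $w$.
\end{itemize}

\medskip\noindent{\bf The profile.}
Call a stage \emph{winnable} if some choice of votes for $X$ elects $x$ at that stage. If $\Delta_\ell>\varepsilon n$, then extreme votes do so, by $(*)$ and faithfulness. Conversely, if a choice with $d$ non-extreme votes elects $x$ at stage $\ell$, then $\Delta_\ell-\gamma d\ge-\varepsilon n$. Thus stage $0$ is winnable and stage $2L$ is not. Take a winnable stage $\ell$ such that stage $\ell+1$ is not winnable. Then $\Delta_\ell\le\varepsilon n+1$, so every choice that elects $x$ at stage $\ell$ has at most $d^*=(2\varepsilon n+1)/\gamma$ non-extreme votes. For large $n$ we have $d^*<|X|$ and $d^*+2\le\rho n/20$.

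Among the choices that elect $x$ at stage $\ell$, take one with the largest number of votes $v^\circ$. Some voter $j\in X$ has an extreme vote in it. Replace his vote by $v^\circ$, and let $V$ be the resulting profile. By maximality $x$ does not win at $V$. By $(*)$, the winner is $w$, and any single deviation elects $x$ or $w$.

Voter $j$ is a GS-manipulator at $V$, since he can restore $x$. The voters in $Y\cup Z$ are not, since they prefer $w$ to $x$. Nor is any voter in $X$ whose vote differs from $v^\circ$: his deviation cannot lower the number of votes $v^\circ$, so by maximality it cannot elect $x$. Thus all GS-manipulators lie in $X$ and vote $v^\circ$ at $V$. Every scenario therefore has at most $d^*+1$ non-extreme votes in $X$, and $(*)$ applies to it.

Let $i$ be the $(\ell+1)$-st voter in $Z$. His sincere vote $u^\circ$ ranks $w$ above $x$. If he votes $u^+$, we are at stage $\ell+1$, so $w$ wins in every scenario. If he is sincere, the winner is always $x$ or $w$, and it is $x$ when $j$ alone uses a level-1 strategy. Hence $u^+$ is improving in every proper GS-game.
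\end{proof}

\section{Conclusions and Further Research}\label{sec:concl}
The Gibbard--Satterthwaite theorem depends on the manipulator's belief that nobody else is strategic. Once he allows for other manipulators and compares votes by dominance, immunity is compatible, in large electorates, with anonymity, efficiency and majority consistency. It can also be added to any $\alpha$-majoritarian rule with error $O(1/n)$, and in general no smaller order suffices. Exact Condorcet consistency (for odd $n\ge5$) and faithfulness to a scoring vector (for small $\varepsilon$ and large $n$) restore the impossibility.

Our rules establish what is possible, and are not proposals for real elections. They offer manipulations to level-1 voters on purpose, and the constant in Theorem~\ref{thm:main} is very large. They make sincere voting undominated, which is weaker than making it optimal for a given probabilistic belief. We close with four questions.
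\begin{itemize}
\item Is there a monotone, Pareto-efficient, non-dictatorial rule that is level-2 strategyproof? By Proposition~\ref{prop:lower}, it cannot be tops-only.
\item Does Theorem~\ref{thm:cond} hold for even $n$, where pairwise ties give the rule more freedom?
\item Can the logarithmic factor in Theorem~\ref{thm:robust} be removed?
\item Suppose that each other voter is at level 1 independently with a fixed probability strictly between $0$ and $1$. Can a unanimous, non-dictatorial rule make sincere voting maximise a level-2 voter's expected utility?
\end{itemize}

\end{document}
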